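\documentclass[preprint,number,12pt]{elsarticle}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{alg}{Algorithm}
\theoremstyle{definition}
\newtheorem{exa}{Example}
\numberwithin{equation}{section}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\matt}[4]{\begin{bmatrix}#1&#2\\#3&#4\end{bmatrix}}
\newcommand{\vect}[2]{\begin{bmatrix}#1\\#2\end{bmatrix}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\re}{Re}

\begin{document}

\begin{frontmatter}

\title{An exact convergence criterion for the relaxed HSS iteration with inexact inner solves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the relaxed HSS (REHSS) iteration of Salkuyeh and Masoudi for saddle point problems with a symmetric positive definite $(1,1)$-block and a constraint matrix of full row rank. Their convergence theorem requires two inner systems to be solved exactly. We allow arbitrary inner solvers, possibly nonlinear and varying, which meet relative residual tolerances in the norms given by the inverses of the $(1,1)$-block and of the Schur complement. For each problem and each parameter, we give a necessary and sufficient condition for convergence with all such solvers. When it holds, we also determine the worst-case convergence factor; if both solves are inexact, this worst case is taken over complex iterates. For tolerances in the energy norms of the inner systems, we give an explicit sufficient bound on the parameter. It is best possible in terms of the tolerances, the extreme eigenvalues of the $(1,1)$-block and the norm of the constraint matrix. An example shows that the safe parameters need not form an interval.
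\end{abstract}

\begin{keyword}
Saddle point problems \sep relaxed HSS iteration \sep inexact inner solves \sep convergence factor.
\MSC[2020] 65F08 \sep 65F10.
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{Sec1}

This paper is concerned with the saddle point problem
\begin{equation}\label{saddle}
\mathcal{A}u=\matt{A}{B^T}{-B}{0}\vect{x}{y}=\vect{f}{g}\equiv b,
\end{equation}
in which $A\in\R^{n\times n}$ is symmetric positive definite (SPD) and $B\in\R^{m\times n}$ has rank $m<n$. These assumptions are kept throughout. The Schur complement $K=BA^{-1}B^T$ is then SPD, and \eqref{saddle} has a unique solution $u$. Discretized Stokes equations are the standard example; see \cite{BGL,ESW} for this and other applications.

A large family of methods for \eqref{saddle} descends from the Hermitian and skew-Hermitian splitting (HSS) iteration of Bai et al.\ \cite{BGN}, which Benzi and Golub \cite{BG} carried over to saddle point problems. Cao et al.\ \cite{Cao} introduced a relaxed form, RHSS. In \cite{SM}, Salkuyeh and Masoudi proposed another one, REHSS, with a parameter $\alpha>0$. Their main theorem \cite[Theorem 1]{SM} says that the REHSS iteration converges if
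\begin{equation}\label{old}
\alpha>\max\{\lambda_{\max}(Q),0\},\qquad Q=B\left(\tfrac12A^{-1}-I\right)B^T.
\end{equation}
Huang et al.\ \cite{Huang} placed REHSS in a two-parameter family, called GVDPSS, and analysed it for nonsymmetric $A$. Hezari et al.\ \cite{Hezari} obtained further convergence properties of that family. Cheaper relatives of these preconditioners are studied in \cite{CRY,ShenShi}.

An REHSS step contains one system with $A$ and one with $\alpha I+BB^T$. It is suggested in \cite[Section 4]{SM} that they may be solved approximately by the conjugate gradient (CG) method or its preconditioned form (PCG). Condition \eqref{old} does not cover this, and for inexact solvers it is in general not sufficient. Inexact inner solves are better understood for the Uzawa method. Elman and Golub \cite{EG} and Bramble et al.\ \cite{BPV} proved convergence for sufficiently accurate inner solvers, including nonlinear ones, and the analysis of \cite{BPV} was refined by Cheng \cite{Cheng} and by Hu and Zou \cite{HZ}. For fixed SPD approximations of $A$ and of the Schur complement, Uzawa and block factorization methods were analysed by Bank et al.\ \cite{BWY}, Zulehner \cite{Zul}, Chen and Wu \cite{CW} and Notay \cite{Notay}. These results are estimates in terms of a few spectral constants and tolerances. We know of no earlier criterion for the inexact REHSS iteration that is exact for each individual problem.

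We give such a criterion here. The two inner residuals are required to be reduced by factors $\eps,\eta\in[0,1)$, and nothing else is assumed about the inner solvers.
\begin{itemize}
\item With the residuals measured in the $A^{-1}$-norm and the $K^{-1}$-norm, Theorem~\ref{th1} and Corollary~\ref{cor1} give a necessary and sufficient condition for convergence with all such solvers. For $\eps=\eta=0$ it is \eqref{old}. When it holds, Theorem~\ref{th1} also gives the exact worst-case convergence factor, over complex iterates if $\eps\eta>0$. The theorem covers RHSS, GVDPSS and Uzawa as well, for SPD $A$.
\item With both errors measured in the energy norms of the inner systems, Theorem~\ref{th2} gives a sufficient condition of the same form as \eqref{old}. It also gives the best threshold for $\alpha$ that depends only on $\eps$, $\eta$, $\norm{B}$ and the extreme eigenvalues of $A$.
\end{itemize}

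Our viewpoint comes from robust control. An inexact solver is treated as a quadratic constraint, as Lessard et al.\ \cite{LRP} do for inexact gradients, and Lemma~\ref{lem2} is a form of a lemma of Petersen \cite{Pet}. Such an analysis usually leads to a sufficient condition that involves a whole circle of frequencies or an unknown matrix. The main point of our proof is that only the two real frequencies matter here, and that the resulting condition is also necessary. A related effect of symmetry appears in the work of Lidstr\"om and Rantzer \cite{LR}.

We write $\norm{\cdot}$ for the Euclidean norm and the spectral norm, $z^*$ for the conjugate transpose, and $\norm{z}_M=(z^*Mz)^{1/2}$ for SPD $M$. The spectral condition number is $\cond(\cdot)$. For symmetric matrices, $M\succ N$ ($M\succeq N$) means that $M-N$ is positive definite (semidefinite). The eigenvalues of $A$ are $\lambda_1\le\dots\le\lambda_n$.

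Section~\ref{Sec2} recalls the iteration and defines its inexact version. The convergence results are proved in Section~\ref{Sec3}, and Section~\ref{Sec4} discusses their use. Section~\ref{Sec5} contains two examples and Section~\ref{Sec6} some closing remarks.

\section{A review of the REHSS iteration and its inexact version}\label{Sec2}

\subsection{The REHSS iteration and its relatives}

Let $D\in\R^{n\times n}$ be symmetric and let $S\in\R^{m\times m}$ be SPD. Consider the iteration $u^{k+1}=u^k+\mathcal P^{-1}(b-\mathcal Au^k)$ with
\begin{equation}\label{prec}
\mathcal P=\matt{A}{ADB^T}{-B}{S-BDB^T}=\matt{A}{0}{-B}{S}\matt{I}{DB^T}{0}{I}.
\end{equation}
The REHSS iteration is the case
\begin{equation}\label{rehss}
D=I,\qquad S=\alpha I+BB^T,\qquad\alpha>0.
\end{equation}
The choice $D=\alpha^{-1}I$, $S=\beta I+\alpha^{-1}BB^T$ gives GVDPSS for $\beta>0$ and RHSS for $\beta=0$. The choice $D=0$ gives the preconditioned Uzawa method.

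\subsection{The inexact iteration}

Solving the two diagonal blocks in \eqref{prec} only approximately leads to the following step.

\begin{alg}\label{alg1}
One inexact step from $u^k=[x^k;y^k]$.
\begin{enumerate}
\item Form $[r_x;r_y]=b-\mathcal Au^k$.
\item Find an approximate solution $\hat x$ of $A\hat x=r_x$.
\item Put $\hat r=B\hat x+r_y$ and find an approximate solution $\hat y$ of $S\hat y=\hat r$.
\item Put $x^{k+1}=x^k+\hat x-DB^T\hat y$ and $y^{k+1}=y^k+\hat y$.
\end{enumerate}
\end{alg}

Fix $\eps,\eta\in[0,1)$. A run $u^0,u^1,\dots$ of Algorithm~\ref{alg1} is called \emph{admissible} if at every step
\begin{align}
\norm{r_x-A\hat x}_{A^{-1}}&\le\eps\norm{r_x}_{A^{-1}},\label{T1}\\
\norm{\hat r-S\hat y}_{K^{-1}}&\le\eta\norm{\hat r}_{K^{-1}}.\label{T2}
\end{align}
These norms are dual to the natural norms $\norm{x}_A$ and $\norm{y}_K$ of the problem. The matrices are always real, but the vectors of a run may be complex. The \emph{worst-case convergence factor} $\varrho$ is the infimum of all $q>0$ for which there is a constant $c$ such that
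\begin{equation}\label{geom}
\norm{u^k-u}\le c\,q^k\norm{u^0-u},\qquad k=0,1,\dots,
\end{equation}
for all admissible runs.

\section{Convergence of the inexact REHSS iteration}\label{Sec3}

Put
\[
L=BDB^T,\qquad W=B(D-A^{-1})A(D-A^{-1})B^T,
\]
and write $\tilde M=K^{-1/2}MK^{-1/2}$ for any $m\times m$ matrix $M$. The matrices
\[
X=K^{-1/2}BA^{-1/2},\qquad Z=A^{1/2}(D-A^{-1})B^TK^{-1/2}
\]
satisfy
\[
XX^T=I,\qquad XZ=\tilde L-I,\qquad Z^TZ=\tilde W.
\]
In particular, $XZ$ is symmetric. We describe step $k$ by the vectors
\begin{gather*}
v_k=A^{-1/2}r_x,\qquad p_k=K^{1/2}(y-y^k),\\
d_k=A^{-1/2}(r_x-A\hat x),\qquad s_k=K^{-1/2}\hat r,\qquad w_k=K^{1/2}\hat y.
\end{gather*}
Since $r_x=A(x-x^k)+B^T(y-y^k)$, the map $u-u^k\mapsto(v_k,p_k)$ is a linear bijection. From $\hat x=A^{-1}r_x-A^{-1/2}d_k$ and $r_y=-B(x-x^k)$ we get $\hat r=K(y-y^k)-BA^{-1/2}d_k$. The first residual at the next step is $r_x-A\hat x+(AD-I)B^T\hat y$. Hence
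\begin{equation}\label{rec}
p_k=s_k+Xd_k,\qquad p_{k+1}=p_k-w_k,\qquad v_{k+1}=d_k+Zw_k,
\end{equation}
and \eqref{T1}, \eqref{T2} become
\begin{equation}\label{tol}
\norm{d_k}\le\eps\norm{v_k},\qquad\norm{s_k-\tilde Sw_k}\le\eta\norm{s_k}.
\end{equation}
Conversely, sequences satisfying \eqref{rec} and \eqref{tol} come from an admissible run, because $(v_0,p_0)$ determines $u^0$ and $(d_k,w_k)$ determines $\hat x$ and $\hat y$.

We need two elementary lemmas.

\begin{lem}\label{lem1}
Let $0\le e<1$. For all complex vectors $d$ and $a$,
\[
\Big\|d-\frac{e^2}{1-e^2}\,a\Big\|^2=\Big(\frac{e}{1-e^2}\Big)^2\norm{a}^2+\frac{\norm{d}^2-e^2\norm{d+a}^2}{1-e^2}.
\]
\end{lem}
\begin{proof}
Both sides expand to $\norm d^2-\frac{2e^2}{1-e^2}\re(d^*a)+\frac{e^4}{(1-e^2)^2}\norm a^2$.
\end{proof}

\begin{lem}[cf.\ \cite{Pet}]\label{lem2}
Let $F,U,Y$ be real matrices with the same number of columns. Then $\norm{Fz}>\norm{Uz}+\norm{Yz}$ for all real $z\ne0$ if and only if
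\[
F^TF\succ M(\tau):=\frac{U^TU}{\tau}+\frac{Y^TY}{1-\tau}\quad\text{for some }\tau\in(0,1).
\]
\end{lem}
\begin{proof}
The Cauchy--Schwarz inequality gives $(\norm{Uz}+\norm{Yz})^2\le z^TM(\tau)z$, which proves one direction. For the other, $F$ is injective, so after a change of variables we may assume $F^TF=I$. If $Y=0$, take $\tau$ near $1$. If $U=0$, take $\tau$ near $0$. Otherwise $\lambda_{\max}(M(\tau))$ tends to infinity at both ends of $(0,1)$ and has a minimizer $\tau$. Its left and right derivatives there are the minimum and the maximum of $z^TM'(\tau)z$ over the real unit vectors of the top eigenspace. The first is $\le0$ and the second is $\ge0$, so this eigenspace contains a unit vector with $z^TM'(\tau)z=0$. For this vector, $\norm{Uz}/\tau$ and $\norm{Yz}/(1-\tau)$ have a common value $\gamma$. Therefore
\[
\lambda_{\max}(M(\tau))=\tau\gamma^2+(1-\tau)\gamma^2=(\norm{Uz}+\norm{Yz})^2<1.\qedhere
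\]
\end{proof}

For $q>\eps$ and $0<\tau<1$, define the numbers
\[
\theta=\frac{\eps^2}{q^2-\eps^2},\qquad\kappa=\frac{\eps q}{q^2-\eps^2},\qquad\nu=\frac{\eta}{1-\eta^2},
\]
and the symmetric $m\times m$ matrices
\begin{gather*}
C=\frac{S}{1-\eta^2}+\theta(L-K),\qquad F_\pm=K-(1\mp q)C,\\
N=\frac{\kappa^2}{\tau}W+\frac{\nu^2}{1-\tau}SK^{-1}S.
\end{gather*}
We write $F_\pm(q)$ when the dependence on $q$ matters. The following theorem is our main result.

\begin{thm}\label{th1}
Let $D$ be symmetric, let $S$ be SPD and let $\eps,\eta\in[0,1)$. Then $\varrho\ge\eps$. For $\eps<q\le1$, we have $\varrho<q$ if and only if
\begin{equation}\label{sign}
F_+\succ0\succ F_-
\end{equation}
and, for some $\tau\in(0,1)$,
\begin{equation}\label{lmi}
F_+K^{-1}F_+\succ(1-q)^2N,\qquad F_-K^{-1}F_-\succ(1+q)^2N.
\end{equation}
If this condition fails, then:
\begin{enumerate}
\item[(a)] There is an admissible run with $\inf_kq^{-k}\norm{u^k-u}>0$.
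\item[(b)] If $q=1$ or $\eps\eta=0$, the run can be chosen real, with $u^k-u=z^k(u^0-u)$ for a real number $z$, $|z|\ge q$. It is produced by two fixed linear inner solvers which satisfy \eqref{T1} and \eqref{T2} for all right-hand sides, and the first of which is SPD.
\end{enumerate}
\end{thm}

\begin{proof}
Since $m<n$, there is $v_0\ne0$ with $Xv_0=0$. The sequences $v_k=\eps^kv_0$, $d_k=\eps v_k$, $p_k=s_k=w_k=0$ satisfy \eqref{rec} and \eqref{tol}. Hence $\varrho\ge\eps$.

For any $q>\eps$ and any sequences satisfying \eqref{rec}, put
\[
\xi_k=d_k-\theta Zw_k,\qquad\zeta_k=s_k-\frac{\tilde Sw_k}{1-\eta^2}.
\]
Since $\tilde C=\tilde S/(1-\eta^2)+\theta XZ$, the first equation in \eqref{rec} reads
\begin{equation}\label{key}
p_k-\tilde Cw_k=X\xi_k+\zeta_k.
\end{equation}
Lemma~\ref{lem1} with $e=\eps/q$, $d=d_k$ and $a=Zw_k$ shows that the first inequality in \eqref{tol} is equivalent to
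\begin{equation}\label{xi}
\norm{\xi_k}^2\le\kappa^2\norm{Zw_k}^2+\theta\left(q^2\norm{v_k}^2-\norm{v_{k+1}}^2\right).
\end{equation}
With $e=\eta$, $d=s_k-\tilde Sw_k$ and $a=\tilde Sw_k$, it shows that the second is equivalent to
\begin{equation}\label{zeta}
\norm{\zeta_k}\le\nu\norm{\tilde Sw_k}.
\end{equation}

\emph{Sufficiency.} Assume \eqref{sign} and \eqref{lmi}, and take an admissible run. By \eqref{key}--\eqref{zeta} and $\norm X=1$,
\begin{equation}\label{upper}
\begin{split}
\norm{p_k-\tilde Cw_k}^2&\le\frac{\norm{\xi_k}^2}{\tau}+\frac{\norm{\zeta_k}^2}{1-\tau}\\
&\le w_k^*\tilde Nw_k+\frac\theta\tau\left(q^2\norm{v_k}^2-\norm{v_{k+1}}^2\right).
\end{split}
\end{equation}
Fix $k$ and put $p_\pm=\frac12(p_k\pm q^{-1}p_{k+1})$. Then
\[
w_k=(1-q)p_++(1+q)p_-,\qquad p_k-\tilde Cw_k=\tilde F_+p_++\tilde F_-p_-.
\]
Define
\[
H_\pm=\tilde F_\pm^2-(1\mp q)^2\tilde N,\qquad G=(1-q^2)\tilde N-\tilde F_+\tilde F_-.
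\]
By \eqref{lmi}, $H_\pm\succ0$. The matrices $\tilde F_\pm$ are polynomials in the symmetric matrix $\tilde C$, so they commute. Thus \eqref{sign} and $q\le1$ imply that $G$ is SPD. Expanding, and using the symmetry of $G$ in the second line, we obtain
\begin{align*}
\norm{p_k-\tilde Cw_k}^2-w_k^*\tilde Nw_k
&=p_+^*H_+p_++p_-^*H_-p_--2\re(p_+^*Gp_-)\\
&\ge\frac{1}{2q^2}\left(\norm{p_{k+1}}_G^2-q^2\norm{p_k}_G^2\right).
\end{align*}
Together with \eqref{upper}, this gives
\[
V_{k+1}\le q^2V_k,\qquad\text{where}\quad V_k=\frac{\norm{p_k}_G^2}{2q^2}+\frac\theta\tau\norm{v_k}^2.
\]
Hence $\norm{p_k}$ and $\norm{w_k}=\norm{p_k-p_{k+1}}$ are at most a constant times $q^k\norm{u^0-u}$, and the constant does not depend on the run. The same holds for $\norm{v_k}$, because $\norm{v_{k+1}}\le\eps\norm{v_k}+\norm Z\norm{w_k}$ and $\eps<q$. This proves \eqref{geom}. The inequalities \eqref{sign} and \eqref{lmi} are strict, so they also hold for a slightly smaller $q$. Therefore $\varrho<q$.

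\emph{Necessity.} It is enough to prove (a). For any $q>\eps$, put
\begin{gather*}
F=\diag(\tilde F_+,\tilde F_-),\qquad U=\kappa\diag\big((1-q)Z,(1+q)Z\big),\\
Y=\nu\diag\big((1-q)\tilde S,(1+q)\tilde S\big).
\end{gather*}
We claim that, after increasing $q$ if necessary (possibly beyond $1$), there is a real vector $p=[p_+;p_-]\ne0$ such that
\begin{equation}\label{bad}
\norm{Fp}\le\norm{Up}+\norm{Yp}.
\end{equation}
If $F_+(q)$ is not positive definite, then $F_+(q')$ is singular for some $q'\in[q,1)$, because $F_+(1)=K\succ0$. If $F_-(q)$ is not negative definite, then $F_-(q')$ is singular for some $q'\ge q$, because $F_-(q')/(1+q')\to-S/(1-\eta^2)$ as $q'\to\infty$. In these two cases we replace $q$ by $q'$ and take a null vector $p$ of $F$ with only one nonzero block. In the remaining case \eqref{sign} holds and \eqref{lmi} fails for every $\tau$. Then Lemma~\ref{lem2} gives \eqref{bad}, and the claim follows.

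By \eqref{bad}, there is $t\in[0,1]$ with $t\norm{Fp}\le\norm{Up}$ and $(1-t)\norm{Fp}\le\norm{Yp}$. With $\mathrm i=\sqrt{-1}$, define for all integers $k$
\begin{gather*}
p_k=q^k\big(p_++\mathrm i(-1)^kp_-\big),\qquad w_k=p_k-p_{k+1},\qquad h_k=p_k-\tilde Cw_k,\\
d_k=\theta Zw_k+tX^Th_k,\qquad s_k=\frac{\tilde Sw_k}{1-\eta^2}+(1-t)h_k,\qquad v_{k+1}=d_k+Zw_k.
\end{gather*}
Since $XX^T=I$, these sequences satisfy \eqref{rec}. Each of them has the form $q^k(a+\mathrm i(-1)^ka')$ with fixed real vectors $a,a'$, and so has norm $q^k(\norm a^2+\norm{a'}^2)^{1/2}$. In particular, $\norm{v_{k+1}}=q\norm{v_k}$ and
\[
\norm{h_k}=q^k\norm{Fp},\qquad\kappa\norm{Zw_k}=q^k\norm{Up},\qquad\nu\norm{\tilde Sw_k}=q^k\norm{Yp}.
\]
Now $\norm{\xi_k}=t\norm{h_k}$ and $\norm{\zeta_k}=(1-t)\norm{h_k}$, so \eqref{xi} and \eqref{zeta} hold by the choice of $t$. We have constructed an admissible run with $\norm{p_k}=q^k\norm p$. This proves (a).

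\emph{Proof of (b).} We first show that one block of $p$ can be taken to be zero. Only the case in which \eqref{sign} holds needs an argument. If $q=1$, the right-hand side of \eqref{bad} does not depend on $p_+$. As $F$ is nonsingular, $p_-\ne0$, and we may replace $p_+$ by $0$. If $\eps\eta=0$, then $U=0$ or $Y=0$. In this case \eqref{bad} says that the block diagonal matrix $F^TF-U^TU-Y^TY$ is not positive definite. So one of its two blocks is not positive definite, and we take $p$ in that block.

If $p_-=0$, the run is real and $z=q$. If $p_+=0$, we multiply all sequences by $-\mathrm i$ and get a real run with $z=-q$. Since $\norm{d_0}\le\eps\norm{v_0}$, there is a real symmetric $E_1$ with $E_1v_0=d_0$ and $\norm{E_1}\le\eps$, namely a multiple of a Householder reflection or of $I$. In the same way there is $E_2$ with $E_2s_0=s_0-\tilde Sw_0$ and $\norm{E_2}\le\eta$. The solvers
\[
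\hat x=A^{-1/2}(I-E_1)A^{-1/2}r_x,\qquad\hat y=S^{-1}K^{1/2}(I-E_2)K^{-1/2}\hat r
\]
have the stated properties and produce the run.
\end{proof}

Taking $q=1$ gives the exact counterpart of \eqref{old}.

\begin{cor}\label{cor1}
For the REHSS iteration \eqref{rehss}, put
\[
R=\frac{\alpha I+BB^T}{1-\eta^2}+\frac{2\eps^2BB^T-(1+\eps^2)K}{2(1-\eps^2)}.
\]
The following statements are equivalent.
\begin{enumerate}
\item[(i)] Every real admissible run converges to $u$.
\item[(ii)] $\varrho<1$.
\item[(iii)] $R\succ0$ and, for all $0\ne z\in\R^m$,
\[
\norm{Rz}_{K^{-1}}>\frac{\eps}{1-\eps^2}\norm{(A-I)B^Tz}_{A^{-1}}+\frac{\eta}{1-\eta^2}\norm{Sz}_{K^{-1}}.
\]
\end{enumerate}
For $\eta=0$, statement (iii) is the same as
\begin{equation}\label{eta0}
\alpha>\lambda_{\max}(Q_\eps)\quad\text{and}\quad\eps\,\norm{W^{1/2}(\alpha I-Q_\eps)^{-1}K^{1/2}}<1-\eps^2,
\end{equation}
where
\[
Q_\eps=\frac{1}{1-\eps^2}B\Big(\frac{1+\eps^2}{2}A^{-1}-I\Big)B^T,\qquad W=B(A-2I+A^{-1})B^T.
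\]
\end{cor}
\begin{proof}
For $q=1$ we have $F_+=K$ and $F_-=-2R$. So \eqref{sign} and \eqref{lmi} reduce to $R\succ0$ and $RK^{-1}R\succ N$ for some $\tau$. By Lemma~\ref{lem2}, this is (iii). Theorem~\ref{th1} now shows that (ii) and (iii) are equivalent. Clearly (ii) implies (i), and Theorem~\ref{th1}(b) gives the converse. For $\eta=0$ we have $R=\alpha I-Q_\eps$, and the substitution $z=R^{-1}K^{1/2}z'$ yields \eqref{eta0}.
\end{proof}

For $\eps=0$, condition \eqref{eta0} with $\alpha>0$ is \eqref{old}. As a second check, take the Uzawa case $D=0$, $S=K$, $\eta=0$. There Theorem~\ref{th1} with $q=1$ requires $\frac12-\theta>\kappa$, which is the familiar tolerance $\eps<\frac13$; compare \cite{BPV,Cheng}.

Theorem~\ref{th1} also yields an explicit bound on the convergence factor.

\begin{cor}\label{cor2}
For the REHSS iteration, let $\omega\ge\norm{A-I}$, and let $\mu_{\min}$ and $\mu_{\max}$ be the extreme eigenvalues of $S^{-1}K$. If $\eps<q<1$ and
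\begin{equation}\label{explicit}
1-q^2\le(1-\eta^2)\mu_{\min},\qquad(1+\eta)\Big(\frac1{1+q}+\frac{\omega\eps}{q-\eps}\Big)\mu_{\max}<1,
\end{equation}
then $\varrho<q$.
\end{cor}
\begin{proof}
Here $Z=(A-I)X^T$, so $\norm{XZ}\le\norm Z\le\omega$. Put $T=\tilde S/(1-\eta^2)$ and
\[
t_0=\lambda_{\min}(T)=\frac1{(1-\eta^2)\mu_{\max}},\qquad\gamma=1-\frac{1}{(1+q)t_0}.
\]
Since $\theta+\kappa=\eps/(q-\eps)$, the second inequality in \eqref{explicit} says that
\[
\gamma>\eta+\omega(\theta+\kappa)/t_0.
\]
Every eigenvalue $t$ of $T$ satisfies $t\ge t_0$ and, by the first inequality, $(1-q^2)t\le1$. Hence
\[
(1+q)t-1\ge(1+q)\gamma t,\qquad1-(1-q)t\ge(1-q)\Big(t-\frac1{1+q}\Big)\ge(1-q)\gamma t.
\]
As $\tilde F_\pm=I-(1\mp q)T-(1\mp q)\theta XZ$, we get $\pm\tilde F_\pm\succeq(1\mp q)(\gamma t_0-\theta\omega)I\succ0$, which is \eqref{sign}. Next take $F,U,Y$ as in the proof of Theorem~\ref{th1}. For real $p=[p_+;p_-]\ne0$, put $w=[(1-q)p_+;(1+q)p_-]$ and $\ell=\norm{\diag(T,T)w}\ge t_0\norm w>0$. Then
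\[
\norm{Fp}\ge(\gamma-\theta\omega/t_0)\ell>(\kappa\omega/t_0+\eta)\ell\ge\norm{Up}+\norm{Yp},
\]
and \eqref{lmi} follows from Lemma~\ref{lem2}.
\end{proof}

The CG method reduces the error in the energy norm of the system that it solves. For the first inner system this is the norm in \eqref{T1}. For the second it leads to the tolerance
\begin{equation}\label{T3}
\norm{\hat r-S\hat y}_{S^{-1}}\le\eta\norm{\hat r}_{S^{-1}}
\end{equation}
in place of \eqref{T2}. CG and PCG iterates started from zero also satisfy the Galerkin condition
\begin{equation}\label{gal}
\hat y^*(\hat r-S\hat y)=0.
\end{equation}
The next theorem treats this setting. For $\sigma\ge1$ and $t>0$, define
\begin{align*}
\varphi_t(\lambda)&=\sigma\,\frac{1+\eps^2-2\eps^2\lambda+\eps\big(t(\lambda-1)^2+t^{-1}\big)}{2(1-\eps^2)\lambda}-1,\\
\psi(\gamma)&=\lambda_1+\lambda_n-2+(1-\lambda_1\lambda_n)\gamma,\\
\Phi&=\max_{1/\lambda_n\le\gamma\le1/\lambda_1}\ \sigma\,\frac{(1+\eps^2)\gamma-2\eps^2+2\eps\sqrt{\gamma\psi(\gamma)}}{2(1-\eps^2)}-1.
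\end{align*}

\begin{thm}\label{th2}
Let $\alpha>0$ and $\eps,\eta\in[0,1)$. Consider the runs of the REHSS iteration that satisfy \eqref{T1} and \eqref{T3}, and put $\sigma=1+\eta$.
\begin{enumerate}
\item[(a)] If $\alpha>\lambda_{\max}(B\varphi_t(A)B^T)$ for some $t>0$, then all these runs satisfy \eqref{geom} with common constants $c$ and $q<1$.
\item[(b)] The hypothesis of (a) holds if $\alpha>\Phi\norm B^2$.
\item[(c)] For every SPD matrix $A$, every $1\le m<n$ and every $\beta>0$, there is a matrix $B$ with $BB^T=\beta^2I$ such that, whenever $0<\alpha\le\Phi\beta^2$, one of these runs is real and does not converge to $u$.
\end{enumerate}
For the runs that also satisfy \eqref{gal}, parts (a) and (b) hold with $\sigma=1$, whatever the value of $\eta<1$.
\end{thm}
\begin{proof}
(a) We use \eqref{rec} and \eqref{xi}, with $\theta$ and $\kappa$ evaluated at $q=1$. Condition \eqref{T3} reads $\norm{s_k-\tilde Sw_k}_{\tilde S^{-1}}\le\eta\norm{s_k}_{\tilde S^{-1}}$. Lemma~\ref{lem1} with $e=\eta$, $d=\tilde S^{-1/2}(s_k-\tilde Sw_k)$ and $a=\tilde S^{1/2}w_k$ turns it into
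\[
\Big\|\tilde S^{-1/2}s_k-\frac{\tilde S^{1/2}w_k}{1-\eta^2}\Big\|\le\nu\norm{\tilde S^{1/2}w_k}.
\]
Taking the inner product with $\tilde S^{1/2}w_k$, we find
\begin{equation}\label{sector}
\re(w_k^*s_k)\ge\sigma^{-1}w_k^*\tilde Sw_k.
\end{equation}
Under \eqref{gal}, inequality \eqref{sector} holds with $\sigma=1$. The value of $\sigma$ enters the proofs of (a) and (b) only here, so the last assertion of the theorem will follow too.

For $\eps>0$, inequality \eqref{xi} and $\theta/\kappa=\eps$ give
\begin{align*}
2|w_k^*X\xi_k|&\le\frac\kappa t\norm{w_k}^2+\frac t\kappa\norm{\xi_k}^2\\
&\le\frac\kappa t\norm{w_k}^2+t\kappa\norm{Zw_k}^2+t\eps\left(\norm{v_k}^2-\norm{v_{k+1}}^2\right).
\end{align*}
For $\eps=0$ the final bound also holds, since $\xi_k=0$. By \eqref{rec},
\[
\norm{p_{k+1}}^2-\norm{p_k}^2=\norm{w_k}^2-2\re\big(w_k^*(s_k+\theta XZw_k+X\xi_k)\big).
\]
Hence $V_k=\norm{p_k}^2+t\eps\norm{v_k}^2$ satisfies $V_{k+1}\le V_k-w_k^*\tilde Mw_k$, where
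\begin{align*}
M&=\frac2\sigma S+2\theta(BB^T-K)-K-\kappa(tW+t^{-1}K)\\
&=\frac2\sigma\big(\alpha I-B\varphi_t(A)B^T\big)\succ0.
\end{align*}
Therefore $\sum_{j\ge k}\norm{w_j}^2\le V_k/\lambda_{\min}(\tilde M)$. We also have
\begin{gather*}
(1-\eta)\norm{s_j}_{\tilde S^{-1}}\le\norm{w_j}_{\tilde S},\qquad\norm{v_{j+1}}\le\eps\norm{v_j}+\norm Z\norm{w_j},\\
\norm{p_j}\le\norm{s_j}+\eps\norm{v_j}.
\end{gather*}
Put $a_j=\norm{v_j}^2+\norm{p_j}^2$ and $\Sigma_k=\sum_{j\ge k}a_j$. Since $\eps<1$, the last four inequalities imply $\Sigma_k\le c_1a_k$, with $c_1>1$ independent of $k$ and of the run. Thus $\Sigma_{k+1}=\Sigma_k-a_k\le(1-1/c_1)\Sigma_k$, and so $a_k\le c_1(1-1/c_1)^ka_0$.

(b) For $\chi\in[0,1]$ put $\gamma=\chi/\lambda_1+(1-\chi)/\lambda_n$. Then
\[
\chi\frac{(\lambda_1-1)^2}{\lambda_1}+(1-\chi)\frac{(\lambda_n-1)^2}{\lambda_n}=\psi(\gamma),
\]
so $\psi(\gamma)\ge0$ and
\[
\chi\varphi_t(\lambda_1)+(1-\chi)\varphi_t(\lambda_n)=\sigma\,\frac{(1+\eps^2)\gamma-2\eps^2+\eps\big(t\psi(\gamma)+\gamma/t\big)}{2(1-\eps^2)}-1.
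\]
This expression is continuous, convex in $t>0$ and affine in $\chi$, and $\chi$ ranges over a compact interval. By the minimax theorem \cite{Sion}, the infimum over $t$ and the maximum over $\chi$ can be interchanged. Since $\inf_t(t\psi+\gamma/t)=2\sqrt{\gamma\psi}$, we obtain
\[
\inf_{t>0}\max\{\varphi_t(\lambda_1),\varphi_t(\lambda_n)\}=\Phi.
\]
Choose $t$ for which the maximum is less than $\alpha/\norm B^2$. The function $\varphi_t$ is convex on $(0,\infty)$, so $\varphi_t(A)\prec\alpha\norm B^{-2}I$. Hence $B\varphi_t(A)B^T\prec\alpha I$.

(c) Let $\gamma$ attain the maximum in the definition of $\Phi$, and let $\chi$ correspond to it as above. First take $n=2$, $m=1$ and
\[
A=\diag(\lambda_1,\lambda_n),\qquad B=\beta\big[\sqrt\chi,\ \sqrt{1-\chi}\,\big].
\]
Then $K=\beta^2\gamma$, $W=\beta^2\psi(\gamma)$ and $S=\alpha+\beta^2$ are scalars, so \eqref{T2} and \eqref{T3} coincide. Statement (iii) of Corollary~\ref{cor1} becomes $R>\kappa\sqrt{KW}+\nu S$, that is,
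\[
\frac{\alpha+\beta^2}{1+\eta}>\beta^2\,\frac{(1+\eps^2)\gamma-2\eps^2+2\eps\sqrt{\gamma\psi(\gamma)}}{2(1-\eps^2)}.
\]
This is $\alpha>\Phi\beta^2$. So for $0<\alpha\le\Phi\beta^2$ there is a real run that does not converge to $u$.

In general, let $e_1,\dots,e_n$ be orthonormal eigenvectors of $A$ for $\lambda_1,\dots,\lambda_n$, and put
\[
B^T=\beta\big[\sqrt\chi\,e_1+\sqrt{1-\chi}\,e_n,\ e_2,\ \dots,\ e_m\big].
\]
Since $m<n$, we have $BB^T=\beta^2I$. The span of $e_1,e_n$, together with the first coordinate of $y$, splits off orthogonally and carries the problem just treated. We use the above run on this part, and zero errors and corrections on its complement.
\end{proof}

For $\eps=0$ and $\sigma=1$ we have $B\varphi_t(A)B^T=Q$. Thus \eqref{old} remains sufficient when the first system is solved exactly and the second receives a single CG step from zero.

In \cite[Corollary 1]{SM}, convergence for all $\alpha>0$ is obtained for exact solves under the assumption $\lambda_1>\frac12\cond(B)^2$. Theorem~\ref{th2} identifies the matrices $A$ for which this conclusion holds for all $B$, with exact or inexact solves.

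\begin{cor}\label{cor3}
Fix $A$, $m$, $\eps$ and $\eta$, and let $\sigma=1+\eta$. All REHSS runs satisfying \eqref{T1} and \eqref{T3} converge to $u$, for every $\alpha>0$ and every $B$ of rank $m$, if and only if $\Phi\le0$. For $\eps=\eta=0$ this means $\lambda_1\ge\frac12$. For $\eta=0$ and $\lambda_1=1$ it means
\[
\eps\le\sqrt{\frac{2}{\cond(A)+1}}.
\]
\end{cor}
\begin{proof}
The first assertion follows from Theorem~\ref{th2}. For $\eps=\eta=0$ we have $\Phi=1/(2\lambda_1)-1$. For $\eta=0$ and $\lambda_1=1$ we have $\psi(\gamma)=(\lambda_n-1)(1-\gamma)$, and $\Phi\le0$ says that
\[
2\eps\sqrt{(\lambda_n-1)\gamma(1-\gamma)}\le(1-\eps^2)\gamma+2(1-\gamma)\qquad\text{for }1/\lambda_n\le\gamma\le1.
\]
The right-hand side is at least $2\sqrt{2(1-\eps^2)\gamma(1-\gamma)}$, with equality at $\gamma_0=2/(3-\eps^2)\in(0,1)$. So the inequality holds if $\eps^2(\lambda_n-1)\le2(1-\eps^2)$, that is, if $\eps^2(\lambda_n+1)\le2$. Otherwise it fails at $\gamma_0$, and $\gamma_0>1/\lambda_n$ because $2\lambda_n>4/\eps^2-2\ge3-\eps^2$.
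\end{proof}

\section{Implementation of the inexact iteration}\label{Sec4}

The norms in \eqref{T1} and \eqref{T2} need not be evaluated during a run. Condition \eqref{T1} holds for any solver, started from zero, that contracts the error by the factor $\eps$ in the $A$-norm, such as a multigrid cycle or enough PCG steps. Condition \eqref{T2} holds once the Euclidean relative residual is at most $\eta/\sqrt{\cond(K)}$. If $\alpha I+BB^T$ is replaced by a fixed SPD approximation, for instance an incomplete Cholesky product, then Theorem~\ref{th1} applies with this approximation as $S$ and with $\eta=0$.

To choose $\alpha$, suppose that $k_0I\preceq K\preceq k_1I$ with $k_0>0$, and let $\omega\ge\max\{1,\lambda_n\}$. Then $\norm{A-I}\le\omega$ and $BB^T\preceq\omega K$, so $\mu_{\max}\le k_1/\alpha$ and $\mu_{\min}\ge(\alpha/k_0+\omega)^{-1}$. Take
\[
\alpha=(1+\eta)\Big(1+\frac{2\omega\eps}{1-\eps}\Big)k_1.
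\]
With these bounds, both inequalities in \eqref{explicit} hold strictly at $q=1$. They therefore hold for some $q<1$ that depends only on $\eps$, $\eta$, $\omega$ and $k_1/k_0$. For inf-sup stable finite element discretizations of the two-dimensional Stokes problem on quasi-uniform meshes, $\lambda_n$ and $\cond(K)$ are bounded independently of the mesh size \cite{ESW}. (For enclosed flow, the pressure is restricted to the orthogonal complement of the constants.) For such problems, any fixed tolerances $\eps,\eta<1$ give a mesh-independent convergence factor with this $\alpha$.

Theorem~\ref{th1} involves only matrices of order $m$ and the scalar $\tau$. The function
\[
\tau\mapsto\max_\pm\lambda_{\max}\big((1\mp q)^2N-F_\pm K^{-1}F_\pm\big)
\]
is convex, so \eqref{lmi} can be tested by a one-dimensional minimization. If the condition of the theorem holds at $q=1$, bisection in $q$ finds $\varrho$.

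Finally, fixed linear inner solvers that satisfy \eqref{T1} and \eqref{T2} define a preconditioner. All eigenvalues of the preconditioned matrix lie in the disc $|\lambda-1|\le\varrho$. If $\eps\eta=0$ and $\varrho<1$, no smaller radius is valid for all such solvers. For $\varrho>\eps$ this follows from Theorem~\ref{th1}(b) with $q=\varrho$. For $\varrho=\eps$, use the solvers $(1-\eps)A^{-1}$ and $S^{-1}$ and the run at the start of the proof of that theorem.

\section{Numerical examples}\label{Sec5}

Both examples concern the REHSS iteration with $\eta=0$ and can be checked by hand. In both, $Q\prec0$, so with exact solves the iteration converges for every $\alpha>0$.

\begin{exa}
Let $A=\diag(1,7)$ and $B=[\sqrt{15},\ \sqrt7\,]$. Then $K=16$, $L=22$, $W=36$ and $Q=-14$. Condition \eqref{eta0} becomes
\[
\alpha>\frac{2(2\eps-1)(2\eps+7)}{1-\eps^2}.
\]
Every $\alpha>0$ is safe precisely when $\eps\le\frac12$, which is the value in Corollary~\ref{cor3}. For $\eps=\frac34$ one needs $\alpha>136/7$.

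Now take $\alpha=10$, for which exact solves give the convergence factor $\frac12$. For $\eps=\frac12$ and $\frac12<q<1$, the condition of Theorem~\ref{th1} reads
\[
\frac{16}{1-q}-32>\frac{48q+6}{4q^2-1},\qquad32-\frac{16}{1+q}>\frac{48q-6}{4q^2-1}.
\]
Both inequalities hold at $q=0.77$, and the second fails at $q=0.76$. Hence $0.76\le\varrho<0.77$.
\end{exa}

\begin{exa}
This example shows that increasing $\alpha$ can destroy convergence. Let $\eps>0$ and
\[
K=\matt{1}{0.99}{0.99}{1},\qquad L=\tfrac12K+\diag(1,9),\qquad a=\vect{10}{-50}.
\]
With $h=\eps^{-1}L^{-1/2}a$, put
\[
A=\matt{L^{1/2}K^{-1}L^{1/2}+hh^T}{h}{h^T}{1}\in\R^{3\times3},\qquad B=[L^{1/2},\ 0]\in\R^{2\times3}.
\]
The Schur complement of the last diagonal entry of $A$ is $L^{1/2}K^{-1}L^{1/2}$. So $A$ is SPD, $BA^{-1}B^T=K$ and $BB^T=L$. Moreover,
\[
W=\eps^{-2}aa^T+LK^{-1}L-2L+K.
\]
As $\eps\to0$ we have $Q_\eps\to Q=-\diag(1,9)$ and
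\[
\eps^2\norm{W^{1/2}(\alpha I-Q_\eps)^{-1}K^{1/2}}^2\to z^TKz,\qquad z=\Big[\frac{10}{\alpha+1};\ \frac{-50}{\alpha+9}\Big].
\]
The limit equals $0.5$ for $\alpha=1$, equals $3.59375$ for $\alpha=7$, and is below $0.16$ for $\alpha=91$. Hence, for all sufficiently small $\eps>0$, condition \eqref{eta0} holds for $\alpha=1$ and $\alpha=91$ but fails for $\alpha=7$. By Theorem~\ref{th1}(b), the failure already occurs with a fixed SPD approximation of $A^{-1}$. So for $\eps>0$ an exact criterion cannot in general be a lower bound on $\alpha$, as \eqref{old} is.
\end{exa}

\section{Concluding remarks}\label{Sec6}

The convergence theorem of \cite{SM} is the case $\eps=\eta=0$ of a necessary and sufficient condition that covers all inner solvers satisfying \eqref{T1} and \eqref{T2}. The same matrix inequalities determine the worst-case convergence factor when it is below one. If both tolerances are positive, this factor is exact over complex runs and is an upper bound over real runs, while the criterion for convergence is exact in both cases. Under the energy norm tolerance \eqref{T3}, our bound on $\alpha$ is sharp over all $B$ of a given norm, but we do not claim that it is necessary for each $B$. The symmetry of $A$ is essential to the proofs, and we have not analysed Krylov acceleration with varying inner solvers.

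\end{document}
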